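# TESTING FOR OUTLIERS IN MANY DIMENSIONS: A LINEAR PROGRAM IN THREE, UNDECIDABLE IN FOUR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The rare values of a hidden function can be found by a short, fixed sequence of OR queries. The work that introduced this problem asked how the number of queries behaves on multi-dimensional domains, and which properties of the domain control it. We answer this for records with $d$ hierarchical attributes over a large alphabet $[n]$. A record is an outlier if the remaining data can be covered by few cells that avoid it, where the number of cells of each shape is limited by a table of budgets.

For every such table we determine the optimal length of a non-adaptive deterministic query system up to a factor $O(\log^2 n)$, also under adversarial errors. Its exponent is the value of an optimization over entropy functions, and this optimization has a sharp threshold in the dimension. For $d\le3$ it is a linear program, for hierarchies of any depth, and queries defined by XORs of hash values attain it. For $d=4$, no algorithm can decide from the exponents of the budgets whether a nearly quadratic number of queries suffices. The same threshold holds for ordinary zero-error group testing of structured sets.

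## 1 INTRODUCTION

Combinatorial group testing identifies a hidden set of $k$ items among $n$ by asking whether chosen sets intersect it. If the queries are fixed in advance and must always succeed, about $k^2$ are necessary and sufficient when $n\ge k^2$, up to logarithmic factors; see Kautz & Singleton (1964); D'yachkov & Rykov (1982); Porat & Rothschild (2011).

Structure changes this answer. Anonymous (n.d.) introduced Testing for Hidden Function's Outliers (HFO), which asks for all values with at most $k$ preimages of a hidden function with at most $\ell$ values. That paper solves HFO with $(k+\ell)k\ell$ times a polylogarithmic number of queries. Its Appendix A asks what happens on multi-dimensional and other structured domains.

Data in applications usually has several attributes, each with its own hierarchy. A network packet, for instance, has a source, a destination and a time, and each can be read at several resolutions. One would like a formula such as $(k+\ell)k\ell$ for every notion of outlier in such data. We show that with three attributes there is always one, and that with four there cannot be.

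### 1.1 THE PROBLEM OF TESTING FOR MULTI-DIMENSIONAL OUTLIERS (MDO)

A *record* $x=(x_{a,i})$ has $d$ attributes, each a string of length $L$ over $[n]=\{1,\dots,n\}$, where $n\ge2$. It thus has $r=dL$ *coordinates* $(a,i)$. A *resolution* is a vector $p\in\Lambda=\{0,\dots,L\}^d$. Resolutions are ordered coordinatewise, with least element $0$ and greatest element $\top$.

Write $x_p=(x_{a,i}:i\le p_a)$. A *$q$-cell* is the set of all records with a given value of $x_q$. It has *type $(p,q)$ at $x$* if $p$ is the largest resolution $p\le q$ at which it agrees with $x$.

A *budget table* $K$ is a non-empty set of pairs $p<q$, called *rules*, with a positive integer $k_{pq}$ for each. Let $k_{\max}$ be the largest budget. A family of cells is *admissible at $x$* if it has at most $k_{pq}$ cells of type $(p,q)$ for each rule, and no other cells. A record $x$ of a hidden set $R\subseteq[n]^r$ is a *$K$-outlier* if $R\setminus\{x\}$ is covered by a family admissible at $x$. The covering cells may contain any number of records.

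A *query system* (QS) is a sequence of sets $Q\subseteq[n]^r$, fixed in advance. The feedback to $Q$ is 1 if $Q\cap R\ne\emptyset$ and 0 otherwise. A QS *solves $(n,K)$-MDO* if, for every $R$, the user can compute from the feedback a subset of $R$ that contains all $K$-outliers. It *tolerates $\alpha$ faults* if this remains possible after any $\alpha$ or fewer feedback bits are changed.

The outliers of HFO are the case $d=1$, $L=2$. Records are (value, argument) pairs, and the budgets are $k_{01}=\ell-1$ and $k_{12}=k-1$.

Logarithms are binary. Constants hidden in query bounds depend only on $d$ and $L$.

### 1.2 OUR TECHNICAL CONTRIBUTION

**The number of queries.** We define an extremal density parameter $\Phi(K)$, independent of $n$. Theorems 1 and 2 show that, once $n$ exceeds a polynomial in $k_{\max}$ and $\alpha$, the optimal length lies between
$$\Omega\big((k_{\max}+\alpha)\,\Phi(K)\big)\quad\text{and}\quad O\big((k_{\max}\log n+\alpha)\,\Phi(K)\log n\big).$$

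**The exponent.** Let $k_{pq}=\Theta(s^{\kappa_{pq}})$ with $s\to\infty$, let $\alpha=0$, and let $n$ be a sufficiently large fixed power of $s$. By Theorem 3 the optimal length is $s^{\kappa_{\max}+E(\kappa)+o(1)}$, where $E(\kappa)\ge\kappa_{\max}$ is the value of an optimization over entropy functions. We call $\kappa_{\max}+E(\kappa)$ the *query exponent*.

**The threshold.** Our main result consists of Theorems 4 and 5.

- For $d\le3$, the query exponent is given by a linear program of size polynomial in $L$. Up to logarithmic factors, the optimal length is a maximum of finitely many monomials in the budgets.
- For $d=4$, no such formula exists even when $L=1$. Given $L$ and an integer table $\kappa$, it is undecidable whether $k_{\max}^{2+o(1)}$ queries suffice.

The main technical step is Lemma 4. It encodes the entropies of any number of random variables into just four chains of nested variables.

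### 1.3 WHY EARLIER TECHNIQUES DO NOT SETTLE MDO

The HFO construction hashes values and arguments separately and combines the results. Related selectors for clustered networks appear in Jurdzinski et al. (2018). Independent choices are already wasteful for $d=3$, $L=1$. Give budget $k$ to each of the six rules that pass from one attribute to a pair containing it. If values, pairs and triples are sampled independently, the three cyclic rules constrain disjoint sets of sampling rates, and the queries have density $O(k^{-3})$. Querying the monochromatic triples of a random $k$-coloring achieves density $k^{-2}$ instead.

Gonen et al. (2022) and De Bonis (2023) give general bounds for group testing over set systems, and Idalino & Moura (2022) give structure-aware constructions. These works do not determine the exponent for the classes studied here.

We use several ideas from other areas.

- Theorem 3 adapts the entropic size bounds for database relations; see Gottlob et al. (2012); Gogacz & Toruńczyk (2017); Abo Khamis et al. (2017).
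- Lemma 2 is a version of the realizability theorem for three flags; see Shapiro et al. (1997); Eriksson & Linusson (2000). Billey & Vakil (2008) showed that realizability fails for four flags.
- Entropy functions were embedded into network coding problems by Chan & Grant (2008).
- Our source of undecidability is Yashfe (2025). Applied directly, it would need an unbounded number of attributes.

To our knowledge, the characterization of OR-query complexity by entropy and the reduction to four attributes are new.

**Paper overview.** Section 2 constructs the QS and Section 3 proves the lower bound. Section 4 computes the exponent. Sections 5 and 6 treat three and four dimensions. Open directions and limitations are in Appendices A and B.

## 2 UNIVERSAL QS FOR MDO

A *template* is a non-empty subset $T$ of a product $A=\prod_{a,i}A_{a,i}$ of finite sets. Its *density* is $|T|/|A|$, and $T_q=\{z_q:z\in T\}$. For $z\in T$, let $\delta_{pq}(T,z)$ be the fraction of all extensions of $z_p$ to resolution $q$ that belong to $T_q$. Call $T$ *$K$-thin* if $\delta_{pq}(T,z)\le1/k_{pq}$ for all rules and all $z\in T$. Define
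$$\Phi(K)=\inf\{|A|/|T| : T\subseteq A\text{ is $K$-thin}\}.$$

**Lemma 1.** *Let $t$ be a positive integer. Then $\Phi(tK)\le t^r\Phi(K)$. A template with $\delta_{pq}(T,z)\le t/k_{pq}$ for all rules and all $z\in T$ has density at most $t^r/\Phi(K)$.*

*Proof.* Replace each $A_{a,i}$ by $A_{a,i}\times[t]$, and append the symbol 1 to every coordinate of every element of $T$. This divides the density by $t^r$ and each $\delta_{pq}$ by at least $t$. Both claims follow. $\square$

In particular, $1\le\Phi(K)\le k_{\max}^r$.

**Main ideas of constructing queries and decoding feedback.** We hash records into $A$ and query those that land in a thin template. Thinness makes it unlikely that a query containing $x$ meets a given cell. Standard bit tests, as in Cormode & Muthukrishnan (2005), then reveal any record that is alone in a query.

> **Step 1:** *Setting parameters.* Let $\rho$ be the number of rules. Choose an $8\rho K$-thin template $T$ of density $\theta=\Omega(1/\Phi(K))$. Choose $w=\Theta(k_{\max}\log n+\alpha)$, with a sufficiently large constant, such that $w/\theta$ is an integer.
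>
> **Step 2:** *Drawing base queries.* Take independent random functions $h_{a,i}:[n]^i\to A_{a,i}$ and put $h(x)=(h_{a,i}(x_{a,1},\dots,x_{a,i}))_{a,i}$. The base query is $\{x:h(x)\in T\}$. Repeat this independently $w/\theta$ times.
>
> **Step 3:** *Adding bit tests.* For each base query and each of the $r\lceil\log n\rceil$ bits of a record, ask the part of the query where that bit is 0 and the part where it is 1.
>
> **Decode:** A base query *names* $x$ if each of its pairs of tests has exactly one positive answer, and these answers spell $x$. Output the records named more than $\alpha$ times.

Figure 1: Construction and decoding of a QS for $(n,K)$-MDO.

**Theorem 1.** *For some outcome of Step 2, the QS in Figure 1 solves $(n,K)$-MDO and tolerates $\alpha$ faults. Its length is $O((k_{\max}\log n+\alpha)\Phi(K)\log n)$.*

*Proof.* **One record and one cell.** A base query contains $x$ with probability $\theta$. Let $u$ be a cell whose type $(p,q)$ at $x$ is a rule. All records $y\in u$ have the same $h(y)_q$. Given $h(x)=z\in T$, this value is a uniform extension of $z_p$, because every prefix beyond $p$ differs from that of $x$. The query can meet $u$ only if the extension lies in $T_q$. So it contains $x$ and meets $u$ with probability at most $\theta/(8\rho k_{pq})$.

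**All admissible families.** By Chernoff bounds, each of the following events fails with probability at most $\exp(-w/(24\rho k_{\max}))$:

- a given $x$ lies in at least $w/2$ base queries;
- for a given pair $(x,u)$ as above, at most $w/(4\rho k_{pq})$ base queries contain $x$ and meet $u$.

There are $O(n^{2r})$ events, so some outcome satisfies them all. A family admissible at $x$ then meets at most $w/4$ of the base queries containing $x$. At least $w/4\ge2\alpha+1$ base queries therefore contain $x$ and avoid the family.

**Decoding.** A base query $Q$ with fault-free tests names $x$ exactly when $Q\cap R=\{x\}$. At most $\alpha$ base queries have a faulty test. Hence every outlier is named more than $\alpha$ times, and no record outside $R$ is. $\square$

## 3 LOWER BOUND ON THE LENGTH OF ANY UNIVERSAL QS FOR MDO

**Theorem 2.** *There is a constant $C=C(d,L)$ such that, if $n\ge Ck_{\max}(k_{\max}+\alpha)\Phi(K)$, every QS that solves $(n,K)$-MDO and tolerates $\alpha$ faults has length $\Omega((k_{\max}+\alpha)\Phi(K))$.*

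*Proof.* The adversary spends half of each budget at random. It uses the other half of the largest budget on the queries that remain. Write $\Phi=\Phi(K)$ and $\sigma=\sum k_{pq}=O(k_{\max})$.

**The random half.** Pick a uniform record $x$. For each rule $(p,q)$, pick $\lfloor k_{pq}/2\rfloor$ independent uniform $q$-cells inside the $p$-cell of $x$. A query *survives* if it contains $x$ and meets none of these cells.

Regard a non-empty query $Q$ as a template in $[n]^r$. For $x\in Q$, let $\mu(x)$ be the maximum of $k_{pq}\delta_{pq}(Q,x)$ over the rules. Given $x$, a rule attaining this maximum shows that $Q$ survives with probability at most
$$(1-\delta_{pq}(Q,x))^{\lfloor k_{pq}/2\rfloor}\le e^{-(\mu(x)-1)/2}.$$
Passing to a subset cannot increase $\delta_{pq}$. By Lemma 1, the set $\{x\in Q:\mu(x)\le t\}$ thus has density at most $t^r/\Phi$. Grouping records by $t=\lceil\mu(x)\rceil$ gives
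$$\Pr[Q\text{ survives}]\le\sum_{t\ge1}\frac{t^r}{\Phi}\,e^{-(t-2)/2}=\frac{C_0}{\Phi},\tag{1}$$
where $C_0$ depends only on $r$. Suppose the QS has length $\tau\le(k_{\max}+\alpha)\Phi/(8C_0)$. With probability at least $3/4$, at most $(k_{\max}+\alpha)/2$ queries survive.

**Two unlikely events.** The symbols of a cell picked for $(p,q)$ that lie beyond resolution $p$ are its *new* symbols. Call the family *scattered* if, in each coordinate, the new symbols differ from one another and from the symbol of $x$. In a scattered family, a cell picked for $(p,q)$ has type $(p,q)$. The random family fails to be scattered with probability at most $r\sigma^2/n$.

Fix a rule $(p,q)$ with budget $k_{\max}$. In a $p$-cell where $\delta_{pq}(Q,\cdot)\le r\sigma/n$, the query $Q$ occupies at most that fraction of the cell. So the probability that some query $Q\ni x$ has $\delta_{pq}(Q,x)\le r\sigma/n$ is at most $\tau r\sigma/n$.

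For large $C$, these two probabilities sum to at most $1/4$. Fix an outcome with at most $(k_{\max}+\alpha)/2$ survivors in which neither event occurs.

**The targeted half.** While the family has fewer than $\sigma$ cells, at most a fraction $r\sigma/n$ of the $q$-cells inside the $p$-cell of $x$ would violate scatteredness. For any survivor we can therefore add a cell that meets it and keeps the family scattered. Repeat this until no survivor remains or $\lceil k_{\max}/2\rceil$ cells have been added. The family is admissible at $x$, and at most $\alpha$ survivors remain.

Let $S$ be the union of its cells. The feedback vectors of $S$ and $S\cup\{x\}$ differ in at most $\alpha$ positions. The record $x$ must be output for the second set and must not be output for the first. Hence the QS fails. $\square$

### 3.1 EXTENDING THE BOUNDS TO OTHER TESTING TASKS

Suppose every pair $p<q$ is a rule. Call a set *$K$-sparse* if it is the union of a family of cells in which, for all $p<q$, each $p$-cell contains at most $k_{pq}$ of the family's $q$-cells.

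**Corollary 1.** *Let $\alpha=0$ and let $n$ be as in Theorem 2.*

*(a) Exact recovery. Suppose that every pair is a rule, that $k_{pq}>|\Lambda|$, and that $k_{pq}$ is non-increasing in $p$. The optimal number of non-adaptive queries that identify every $K$-sparse set lies between $\Omega(k_{\max}\Phi(K))$ and $O(k_{\max}\Phi(K)\log n)$.*

*(b) Hidden functions. For sufficiently large $N$, Theorems 1 and 2 also hold when $R$ is the image of a hidden function $f:[N]\to[n]^r$ and queries are sets of (argument, value) pairs.*

*(c) Randomization. If the QS may be random and need only succeed with probability $2/3$ for each $R$, its optimal length lies between $\Omega(\Phi(K))$ and $O(\Phi(K)\log^2n)$.*

*Proof.* (a) The family defining $R$ is admissible at every $x\notin R$. So the negative base queries cover exactly the complement of $R$.

For the lower bound, run the adversary with budgets $\lfloor k_{pq}/(|\Lambda|+1)\rfloor$. By Lemma 1 this changes $\Phi$ by at most a constant factor. Add the cell $\{x\}$ to its family. A $p$-cell containing $x$ contains at most $|\Lambda|\lfloor k_{pq}/(|\Lambda|+1)\rfloor+1\le k_{pq}$ of the $q$-cells. Any other $p$-cell contains at most one, by scatteredness. Thus $S$ and $S\cup\{x\}$ are both $K$-sparse.

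(b) For the upper bound, ask $[N]\times Q$ in place of $Q$. For the lower bound, take a system of $\tau$ queries that is too short. For each query $Q$, let $Q'$ be the set of values that it pairs with more than $\tau$ arguments. The adversary gives $x$ and $S$ such that every $Q'\ni x$ meets $S$. We may take $S\neq\emptyset$ by adding a cell if necessary.

If $N>\tau^2n^r$, some argument $j_0$ has the property that $(j_0,y)\in Q$ always implies $y\in Q'$. For each $Q$ with $Q'\cap S\ne\emptyset$, map an unused argument other than $j_0$ into $S$ so as to make $Q$ positive. Map all remaining arguments except $j_0$ to a fixed $y_0\in S$. The choices $f(j_0)=x$ and $f(j_0)=y_0$ now give the same feedback.

(c) One base query isolates a given outlier with probability at least $7\theta/8$. So $O(\Phi(K)\log n)$ base queries, with their bit tests, suffice.

Conversely, the adversary's random half is scattered with probability at least $3/4$. In that case let $S$ be its union. With probability at least $1/3$ the QS is correct on both $S$ and $S\cup\{x\}$, which requires a survivor. Now apply (1). $\square$

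## 4 THE QUERY EXPONENT IN TERMS OF ENTROPY

All random variables below take finitely many values. Given a random vector $\xi=(\xi_{a,i})$ and numbers $\lambda_{a,i}\ge H(\xi_{a,i})$, define the *deficiency function*
$$D(p)=\sum_{a}\sum_{i\le p_a}\lambda_{a,i}-H(\xi_p),\qquad p\in\Lambda.$$
Let $\mathcal D$ be the closure of the set of positive multiples of deficiency functions. Every $D\in\mathcal D$ vanishes at $0$, is non-decreasing, and is *supermodular*, meaning $D(p)+D(q)\le D(p\vee q)+D(p\wedge q)$. For $\kappa_{pq}\ge0$, put
$$E(\kappa)=\min\{D(\top):D\in\mathcal D,\ D(q)-D(p)\ge\kappa_{pq}\text{ for every rule}\}.\tag{2}$$
A constant $\xi$ shows that (2) is feasible. The minimum exists because $\mathcal D$ is closed and $0\le D\le D(\top)$.

**Theorem 3.** *We have $\log\Phi(K)\ge E((\log k_{pq})_{pq})$. If $k_{pq}=\Theta(s^{\kappa_{pq}})$, then $\Phi(K)=s^{E(\kappa)+o(1)}$.*

*Proof.* Let $\xi$ be uniform on a $K$-thin template $T$, and let $\lambda_{a,i}=\log|A_{a,i}|$. Thinness bounds the number of possible values of $\xi_q$ given $\xi_p$, so $D(q)-D(p)\ge\log k_{pq}$. Also $D(\top)=\log(|A|/|T|)$. This proves the first claim. Since $E$ is monotone and positively homogeneous, Lemma 1 then gives $\Phi(K)=\Omega(s^{E(\kappa)})$.

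For the converse we use type classes, following Chan & Yeung (2002). Fix $\varepsilon>0$. Choose $c>0$ and a deficiency function $D$, from a vector $\xi$ with rational probabilities, such that $cD$ is within $\varepsilon$ of an optimum of (2). Take an integer $N=c\log s+O(1)$ divisible by all denominators.

Let $T$ be the set of length-$N$ sequences whose empirical distribution is exactly that of $\xi$. Then $|T_p|=2^{NH(\xi_p)-O(\log N)}$. Coordinate $(a,i)$ takes at most $2^{NH(\xi_{a,i})}$ values, so its alphabet can be padded to size $\lceil2^{N\lambda_{a,i}}\rceil$. Permutations of the $N$ positions act transitively on $T$. Each element of $T_p$ therefore has $|T_q|/|T_p|$ extensions in $T_q$, and
$$\delta_{pq}(T,z)=2^{-N(D(q)-D(p))+O(\log N)}\le s^{-\kappa_{pq}+2\varepsilon+o(1)}.$$
The density of $T$ is at least $s^{-E(\kappa)-\varepsilon-o(1)}$. Lemma 1 with $t=\lceil s^{3\varepsilon}\rceil$ gives $\Phi(K)\le s^{E(\kappa)+(3r+1)\varepsilon+o(1)}$. $\square$

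## 5 A LINEAR PROGRAM FOR AT MOST THREE DIMENSIONS

Let $\mathrm{LP}(\kappa)$ be the value of (2) when $\mathcal D$ is replaced by the set of all non-decreasing supermodular functions that vanish at $0$.

**Theorem 4.** *If $d\le3$, then $E=\mathrm{LP}$ and $\log\Phi(K)=\mathrm{LP}((\log k_{pq})_{pq})+O(1)$. A template attaining this bound can be taken to be a linear subspace over $\mathbb F_2$.*

By linear programming duality, $\Phi(K)$ is then within a constant factor of a maximum of finitely many monomials in the budgets, with rational exponents.

A *flag* in a vector space $V$ is a chain of subspaces $F_0\subseteq\dots\subseteq F_L=V$.

**Lemma 2.** *Let $D:\{0,\dots,L\}^3\to\mathbb Z_{\ge0}$ be non-decreasing and supermodular. There are flags $F^1,F^2,F^3$ in a space over $\mathbb F_2$ with $\dim(F^1_i\cap F^2_j\cap F^3_l)=D(i,j,l)$ for all $i,j,l$.*

*Proof.* For a function $J$ on $\{0,\dots,L\}^2$, extended by zero to negative indices, put
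$$\partial J(i,j)=J(i,j)-J(i-1,j)-J(i,j-1)+J(i-1,j-1).$$
If $J$ is non-negative, non-decreasing and supermodular, then $\partial J\ge0$. Write $D_l=D(\cdot,\cdot,l)$.

Give $V$ a basis with $\partial D_L(i,j)$ vectors labeled $(i,j)$. Let $F^1_i$ be spanned by the vectors with first label at most $i$, and $F^2_j$ by those with second label at most $j$. Say that a subspace $B$ *realizes* $J$ if $\dim(F^1_i\cap F^2_j\cap B)=J(i,j)$ for all $i,j$. Then $V$ realizes $D_L$. It suffices to find, inside any subspace realizing $D_l$, one realizing $D_{l-1}$.

**Interpolation.** The function $\Delta=D_l-D_{l-1}$ is non-negative and, by supermodularity, non-decreasing. For integers $t\ge0$, let $J_t=\max(D_{l-1},D_l-t)$. These functions pass from $D_l$ to $D_{l-1}$, and $J_t-J_{t+1}$ is the indicator of the upward-closed set $\Omega_t=\{\Delta>t\}$.

Each $J_t$ is non-negative and non-decreasing. To check supermodularity, take points $u,v$. If the same term attains the maximum at both, the inequality is immediate. Otherwise, after possibly swapping $u$ and $v$,
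$$J_t(u)+J_t(v)=D_{l-1}(u)+D_{l-1}(v)+\Delta(u)-t\le D_{l-1}(u\wedge v)+D_l(u\vee v)-t,$$
which is at most $J_t(u\wedge v)+J_t(u\vee v)$.

**One step.** Suppose $B$ realizes $J_t$. Any two flags have a common adapted basis. So $B$ has a labeled basis in which $F^1_i\cap F^2_j\cap B$ is spanned by the vectors with label at most $(i,j)$. The label $(i,j)$ occurs $\partial J_t(i,j)$ times. At a minimal element of $\Omega_t$ we have $\partial J_t=\partial J_{t+1}+1\ge1$, so every such label occurs.

Let $\varphi$ be the linear functional equal to 1 on basis vectors with label in $\Omega_t$ and to 0 on the others. It is non-zero on $F^1_i\cap F^2_j\cap B$ exactly when $(i,j)\in\Omega_t$. Thus $\ker\varphi$ realizes $J_{t+1}$. $\square$

*Proof of Theorem 4.* Theorem 3 and $E\ge\mathrm{LP}$ give the lower bound. Let $D^*$ be an optimum of the linear program for $(\log k_{pq})$, and put $D(p)=\lfloor D^*(p)\rfloor+(\sum_ap_a)^2$. The square adds 2 to each mixed second difference and at least 1 to each increment, which absorbs the rounding. So $D$ is integral and feasible, with $D(\top)\le D^*(\top)+r^2$.

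Lemma 2 gives flags in a space $V$ such that $F_p=\bigcap_aF^a_{p_a}$ has dimension $D(p)$. (If $d<3$, extend $D$ to be constant in the missing directions. The extra flags then equal $V$ throughout.) Define
$$A_{a,i}=(F^a_{i-1})^\perp\subseteq V^*,\qquad T=\Big\{z:\sum_{a,i}z_{a,i}=0\Big\}.$$

The alphabets beyond resolution $p$ span $\sum_a(F^a_{p_a})^\perp=F_p^\perp$. Hence $z_p\in T_p$ exactly when the sum of its entries vanishes on $F_p$. Since $D(0)=0$, all alphabets together span $V^*$, so those within $p$ span $V^*$ modulo $F_p^\perp$. It follows that $T_p$ has density $2^{-D(p)}$.

By linearity, $\delta_{pq}(T,z)=2^{-(D(q)-D(p))}\le1/k_{pq}$. Thus $\Phi(K)\le2^{D(\top)}$. Comparison with Theorem 3 gives $E=\mathrm{LP}$. $\square$

## 6 UNDECIDABILITY IN FOUR DIMENSIONS

**Theorem 5.** *Let $d=4$, and let every pair $p<q$ be a rule.*

*(a) For $L=1$, the query exponent is not a piecewise linear function of $\kappa$ with finitely many polyhedral pieces.*

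*(b) No algorithm, given $L$ and an integer table $\kappa$, decides whether the query exponent equals $2\kappa_{\max}$.*

*Both statements also hold for the exact recovery problem of Corollary 1(a).*

Part (a) excludes every formula built from the budgets by finitely many sums, products, fixed powers, minima and maxima.

**Results used.** A *polymatroid* is a non-decreasing submodular function $g$ on the subsets of $[m]$ with $g(\emptyset)=0$. It is *almost entropic* if it is a limit of functions $I\mapsto H(S_I)$ of random vectors $(S_1,\dots,S_m)$. A function is *modular* if it has the form $I\mapsto\sum_{e\in I}c_e$. The *tight part* of $g$ is
$$g^{\rm ti}(I)=g(I)-\sum_{e\in I}\big(g([m])-g([m]\setminus\{e\})\big).$$

1. The almost entropic functions form a closed convex cone. It contains all non-negative modular functions and all conditional entropy functions $I\mapsto H(S_I\mid S_0)$. If $g$ is almost entropic, so is $g^{\rm ti}$. See Matúš & Csirmaz (2016), Lemma 1, Theorem 1 and Corollary 2.
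2. For $m=4$ this cone is not polyhedral (Matúš, 2007).
3. No algorithm decides, given $m$ and an integer-valued $g$, whether $g$ is almost entropic (Yashfe, 2025, Theorem 1).

**Lemma 3.** *Let $g$ be a polymatroid. If $h_\nu-\mu_\nu\to g$, where each $h_\nu$ is almost entropic and each $\mu_\nu$ is modular, then $g$ is almost entropic.*

*Proof.* Taking the tight part is linear and annihilates modular functions. So $g^{\rm ti}=\lim h_\nu^{\rm ti}$ is almost entropic. The difference $g-g^{\rm ti}$ is non-negative and modular. $\square$

**Lemma 4.** *From an integer polymatroid $g$ on $[m]$ one can compute $L$ and a non-decreasing $D_g:\{0,\dots,L\}^4\to\mathbb Z$ with $D_g(0)=0$, such that $D_g\in\mathcal D$ if and only if $g$ is almost entropic.*

*Proof of Theorem 5, assuming Lemma 4.* For a non-decreasing $D$ with $D(0)=0$, set $\kappa_{pq}=D(q)-D(p)$. Then $\kappa_{\max}=D(\top)$. If $D'$ is feasible in (2) and $D'(\top)=D(\top)$, the rules $(0,p)$ and $(p,\top)$ force $D'(p)=D(p)$ for all $p$. Therefore
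$$E(\kappa)=\kappa_{\max}\iff D\in\mathcal D.\tag{3}$$
The polymatroid axioms can be checked, so (b) follows from (3), Lemma 4 and Yashfe's theorem.

For (a), identify $\Lambda$ with the subsets of $[4]$. For a polymatroid $g$, take $D(I)=\sum_{e\in I}g(\{e\})-g(I)$. If $g$ is almost entropic then $D\in\mathcal D$ by definition, and the converse is Lemma 3. Both $\kappa$ and $D(\top)$ are linear in $g$. If the exponent were piecewise linear, (3) would make the almost entropic cone a finite union of polyhedra. Being closed and convex, it would be polyhedral, a contradiction.

All these tables are non-increasing in $p$. So Corollary 1(a) applies with $k_{pq}=(|\Lambda|+1)\lceil s^{\kappa_{pq}}\rceil$. $\square$

### 6.1 ENCODING A POLYMATROID IN FOUR ATTRIBUTES

**Main ideas of the encoding.** We split each item of a list into two additive shares and store the shares in two attributes, in opposite orders. Prefixes of these two attributes then reveal exactly an interval of the list. Four attributes give two such lists.

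The hard direction is recovering $g$. A random vector with the same entropies as this model need not contain variables that play the role of the items. We build substitutes by repeated conditional resampling, and three repetitions of the items force the substitutes to be conditionally independent. Resampling is the copy method of Zhang & Yeung (1998). Its use here is related to the extraction of common information in Makarychev et al. (2002) and to Morley sequences in model theory.

*Proof of Lemma 4.* **Definition of $D_g$.** Put $b=g([m])+1$ and $L=2^m+3m$. We use symbols $G_1,\dots,G_m$ of size 1 and a symbol $Z$ of size $m$. There are two *tracks*, each with positions $1,\dots,L$.

- On track 1, position $e\le m$ holds $G_e$ and position $m+1$ holds $Z$. The other positions are empty.
- On track 2, the first $2^m$ positions hold the tuples $G_I=(G_e)_{e\in I}$, one for each $I\subseteq[m]$. For $j=1,2,3$, put $t_j=2^m+(j-1)m$. Position $t_j+e$ holds $G_e$.

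Let $|u|$ be the total size of the symbols at position $u$. At resolution $p$, position $u$ of track 1 is *open* if $L-p_2<u\le p_1$. Position $u$ of track 2 is open if $L-p_4<u\le p_3$. Let $I(p)$ be the set of $e$ such that $G_e$ occurs at an open position. Define
$$D_g(p)=b\sum_{u\text{ open}}|u|-\eta(p),\qquad\eta(p)=\begin{cases}bm+g(I(p))&\text{if $Z$ is open,}\\ b|I(p)|&\text{otherwise.}\end{cases}$$
Since $g$ is subadditive and $g(\{e\})\le b$, opening a position $u$ increases $\eta$ by at most $b|u|$. Hence $D_g$ is non-decreasing.

**If $g$ is almost entropic, then $D_g\in\mathcal D$.** Type classes, as in Theorem 3, give $N$ and a random $S\in\Gamma^m$, where $\Gamma=\mathbb F_2^{Nb}$, with every $H(S_I)/N$ arbitrarily close to $g(I)$. Let $G$ be uniform on $\Gamma^m$ and independent of $S$, and let $Z=S+G$. Then $H(G_I)=Nb|I|$ and $H(G_I,Z)=Nbm+H(S_I)$.

Give each position $u$ an independent uniform pad in $\Gamma^{|u|}$. Its two shares are the pad, and the pad plus the content. Attributes 1 and 3 list the first shares of their tracks in increasing order. Attributes 2 and 4 list the second shares in decreasing order. Take $\lambda=Nb|u|$ for a share of $u$.

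A lone share is uniform and independent of everything else visible. Two shares are equivalent to the pad together with the content. The deficiency is therefore $Nb\sum_{u\text{ open}}|u|$ minus the joint entropy of the open contents. After division by $N$, it is arbitrarily close to $D_g$.

The rest of the proof assumes $D_g\in\mathcal D$ and shows that $g$ is almost entropic.

**Passing to bounded entropies.** Write $D_g=\lim c_\nu D_\nu$ with deficiency functions $D_\nu$. Let $h_\nu$ be $c_\nu$ times the underlying entropy function on the set $\mathcal C$ of all coordinates. For each $i\in\mathcal C$,
$$h_\nu^{\rm ti}(\{i\})=h_\nu(\{i\})+h_\nu(\mathcal C\setminus\{i\})-h_\nu(\mathcal C)\le c_\nu D_\nu(\top)=O(1).$$
Approximate $h_\nu^{\rm ti}$ by entropy functions. This gives a sequence of random vectors $\xi$ of bounded entropy for which $H(\xi_p)$ equals a modular function minus $D_g(p)$, up to an error $\varepsilon_\nu\to0$.

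Write $\approx$, $\lesssim$ and $\gtrsim$ for relations that hold up to an additive $o(1)$ as $\nu\to\infty$, and $\mathrm I$ for mutual information. When $p\wedge q\le o$, the modular terms cancel, and
$$\mathrm I(\xi_p;\xi_q\mid\xi_o)=D_g(p\vee q\vee o)+D_g(o)-D_g(p\vee o)-D_g(q\vee o)+O(\varepsilon_\nu).\tag{4}$$

**Useful notation.** Let $Y[i,j]=\xi_{(j,L-i+1,0,0)}$ and $X[i,j]=\xi_{(0,0,j,L-i+1)}$. These open the interval $[i,j]$ on tracks 1 and 2 respectively, and open nothing if $i>j$. The meet of $[i,j]$ and $[i',j']$ is $[\max(i,i'),\min(j,j')]$. Their join is $[\min(i,i'),\max(j,j')]$. Put
$$X=X[1,L],\quad Y=Y[1,L],\quad Y_e=Y[e,e],\quad Y_e^-=Y[e,e-1],\quad P=X[t_3+1,t_2].$$
Let $B_I=X[u,u]$, where $u\le2^m$ is the position of $G_I$. Finally, for $e\le m$, put
$$M_e=(Y_e,\ X[t_2+e,t_2]),\qquad M'_e=(Y[1,e-1],\ X[t_3+1,t_2+e-1]).$$

Substitution in (4) gives the following for $e\le m$.

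- **(F1)** $\mathrm I(X;Y_e)\approx b$. Also $\mathrm I(X[u,u];Y_e)\approx b$ if $G_e$ occurs at $u$, and $\approx0$ otherwise.
- **(F2)** $\mathrm I(X;Y)\approx bm$, $\ \mathrm I(B_I;Y)\approx b|I|$, and $\mathrm I(B_I;Y_{m+1})\approx b|I|-g(I)$.
- **(F3)** $\mathrm I(P;Y)\approx0$ and $\mathrm I(Y_e^-;X)\approx0$.
- **(F4)** For $u=t_j+e$ and $v=t_{j+1}+e$ with $j\in\{1,2\}$, we have $\mathrm I(X[u,u];X[v,v]\mid X[v,u],Y_e)\approx0$. The four values of $D_g$ in (4) are $2b,0,b,b$, because $[u,v]$ holds $G_e$ twice and every other $G_f$ once.
- **(F5)** $\mathrm I(M_e;M'_e\mid P,Y_e^-)\approx0$. The condition is the meet of $M_e$ and $M'_e$. Their join opens only positions $1,\dots,e$ of track 1, so all four values vanish.

**Building substitutes.** Choose integers $N_\nu\to\infty$ with $N_\nu\varepsilon_\nu\to0$. For each $e\le m$, let $W_e$ consist of $N_\nu$ samples from the conditional law of $Y_e$ given $X$. Given $X$, all samples are independent of one another and of $Y$.

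The variable $Y_e$ and its samples are identically distributed and independent given $X$. The information about $X$ added by each successive one is therefore non-increasing, and these amounts sum to at most $H(X)$. So $\mathrm I(X;Y_e\mid W_e)\le H(X)/N_\nu\approx0$. Since $\mathrm I(W_e;Y_e\mid X)=0$, (F1) gives
$$\mathrm I(W_e;Y_e)\approx b.\tag{5}$$

Below, $M,M',M''$ denote functions of $(X,Y)$. Write $W_I\lhd M$ if $\mathrm I(W_I;X,Y\mid M)\approx0$. This relation obeys four rules.

- **(R1)** If $W_I\lhd M$ and $M$ is a function of $M'$, then $W_I\lhd M'$. This is the chain rule.
- **(R2)** If $W_e\lhd M$ for all $e\in I$, then $W_I\lhd M$. Indeed, conditional independence given $(X,Y)$ yields $\mathrm I(W_I;X,Y\mid M)\le\sum_{e\in I}\mathrm I(W_e;X,Y\mid M)$.
- **(R3)** If $W_I\lhd M$ and $J\cap I=\emptyset$, then $\mathrm I(W_I;M',W_J\mid M'')\lesssim\mathrm I(M;M',W_J\mid M'')$. This is data processing, since $\mathrm I(W_I;X,Y,W_J\mid M,M'')\approx0$.
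- **(R4)** If $W_I\lhd M$, $W_I\lhd M'$ and $\mathrm I(M;M'\mid M'')\approx0$, then $W_I\lhd M''$. Indeed, (R1) and (R3) give $\mathrm I(W_I;X,Y\mid M'')\approx\mathrm I(W_I;M\mid M'')\lesssim\mathrm I(M';M\mid M'')$.

If $G_e$ occurs at position $u$ of track 2, then (F1), whose error is $O(\varepsilon_\nu)$, gives
$$\mathrm I(W_e;X,Y\mid X[u,u])\le N_\nu\,\mathrm I(Y_e;X\mid X[u,u])=O(N_\nu\varepsilon_\nu).$$
Thus $W_e\lhd X[u,u]$. By (R2), $W_I\lhd B_I$ for every $I$.

**The substitutes are independent given $P$.** Apply (R4) with (F4), once for $j=1$ and once for $j=2$:
$$W_e\lhd(Y_e,X[t_2+e,t_1+e]),\qquad W_e\lhd(Y_e,X[t_3+e,t_2+e]).$$
By (R1), the first relation gives $W_e\lhd M_e$. The second, used for each $f<e$ together with (R1) and (R2), gives $W_{[e-1]}\lhd M'_e$. Two applications of (R3), followed by (F5), yield $\mathrm I(W_e;W_{[e-1]}\mid P,Y_e^-)\approx0$.

Removing $Y_e^-$ from the condition adds at most $\mathrm I(W_e;Y_e^-\mid P)\le\mathrm I(X;Y_e^-)\approx0$. Hence, for every $I$,
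$$H(W_I\mid P)\approx\sum_{e\in I}H(W_e\mid P).\tag{6}$$

**The substitutes carry the right information.** For $e\notin I$, (R3) and (F1) give $\mathrm I(W_I;Y_e)\lesssim\mathrm I(B_I;Y_e)\approx0$. By (5),
$$\mathrm I(W_e;Y\mid W_I)\ge\mathrm I(W_e;Y_e)-\mathrm I(W_I;Y_e)\approx b.$$
Induction gives $\mathrm I(W_I;Y)\gtrsim b|I|$. On the other hand, $W_I\lhd B_I$ gives $\mathrm I(W_I,B_I;Y)\approx\mathrm I(B_I;Y)\approx b|I|$. So $\mathrm I(W_I;Y)\approx b|I|$ and $\mathrm I(B_I;Y\mid W_I)\approx0$. Since $Y_{m+1}$ is a function of $Y$,
$$\mathrm I(W_I;Y_{m+1})\approx\mathrm I(W_I,B_I;Y_{m+1})\approx\mathrm I(B_I;Y_{m+1})\approx b|I|-g(I).\tag{7}$$

**Conditioning on $P$ preserves this information.** By (F3), $\mathrm I(W_I;Y\mid P)\approx\mathrm I(W_I,P;Y)\gtrsim b|I|$. The same holds for $J=[m]\setminus I$. By (6) and (F2),
$$\mathrm I(W_I;Y\mid P)+\mathrm I(W_J;Y\mid P)\lesssim\mathrm I(W_{[m]};Y\mid P)\le\mathrm I(X;Y)\approx bm.$$
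Both lower bounds are therefore tight. So $\mathrm I(W_I,P;Y)\approx\mathrm I(W_I;Y)$, that is, $\mathrm I(P;Y\mid W_I)\approx0$. With (F3) and (7), this gives
$$\mathrm I(W_I;Y_{m+1}\mid P)\approx\mathrm I(W_I,P;Y_{m+1})\approx b|I|-g(I).\tag{8}$$

**Concluding the proof.** Subtract (8) from (6):
$$H(W_I\mid P,Y_{m+1})\approx g(I)+\sum_{e\in I}\big(H(W_e\mid P)-b\big).$$
The left side is an almost entropic function of $I$, and the sum on the right is modular. By Lemma 3, $g$ is almost entropic. $\square$

**Reproducibility Statement.** The results are theoretical. Beyond standard probability, linear algebra and information theory, the proofs use only the three results listed in Section 6.

# APPENDIX

## A DISCUSSION AND OPEN DIRECTIONS

The two factors in the query bound have separate meanings, up to logarithms. The parameter $\Phi(K)$ is the randomized complexity. The factor $k_{\max}$ is the price of determinism, and it is also the number of faults that can be tolerated at no further cost.

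**Complexity gaps.** The remaining gap is $O(\log^2n)$ for MDO and $O(\log n)$ for exact recovery.

**Small alphabets.** When $n$ is below the bound in Theorem 2, a QS may gain by testing the values of an attribute separately. It would be interesting to know whether three attributes still lead to a finite formula in that range.

**Other structures.** The lower bound uses only random and targeted placement of cells. A similar argument may apply to balls in metric spaces or flats in matroids.

## B LIMITATIONS

**Output guarantee.** MDO allows the output to include true records that are not outliers, whereas HFO asks for exactly the rare values. The lower bound also applies when exactly the outliers are required, but the upper bound is not claimed for that variant. Corollary 1(a) is an exact problem and involves no such relaxation.

**Depth.** Hidden constants grow quickly with $d$ and $L$. In Theorem 5(b) the dimension is fixed and the depth is part of the input. The theorem concerns the exact exponent and makes no claim about approximating it.

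**Constructions.** Theorem 1 is an existence result that takes a template as input. We construct templates that are optimal up to a constant factor only for $d\le3$. All query systems considered are non-adaptive.
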